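\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\title{Sharp Worst--Case Complexity of the Regular Simplicial Search Method with Reflection and Shrinking Steps}
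\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regular simplicial search method (RSSM) minimizes a function of $n$ variables without derivatives by reflecting and shrinking a regular simplex. Cao, Hu and Wang showed that it finds an $\eps$--stationary point of a smooth nonconvex function in $\cO(n^3/\eps^2)$ iterations. We prove that the worst--case complexity of the same algorithm, under the same assumptions, is $\Theta(n^{5/2}/\eps^2)$, and that no choice of its shrinking and acceptance parameters lowers the exponent $5/2$. We also obtain the exact orders $\Theta(n^{5/2}/\eps)$ for convex functions and $\Theta\bigl((L/\mu)(n^{5/2}+n^2\log(1/\eps))\bigr)$ under strong convexity or the Polyak--\L{}ojasiewicz condition. These correct the dimension dependence previously stated for the convex classes. The upper bounds come from following the distribution of the vertex values over many reflections. Finally, one additional trial step before each shrinking step reduces the nonconvex bound to $\cO(n^2/\eps^2)$ function evaluations.
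\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative--free optimization (DFO), an algorithm sees the objective only through its values; see \cite{Conn09} for background. The cost of a method is the number of values it requests, and the growth of this cost with the dimension $n$ largely decides where the method can be used.

\textbf{Model--based and directional methods} have a well developed complexity theory. For smooth nonconvex problems, $\cO(n^2/\eps^2)$ evaluations suffice for directional direct search \cite{Vicente13,DVZ16} and for interpolation--based trust--region methods \cite{CS25}. Bounds linear in $n$ are available with random directions \cite{GRVZ15} or finite--difference gradients \cite{Gra24}.

\textbf{Simplex--type methods} go back to Spendley, Hext and Himsworth \cite{Spe62} and to Nelder and Mead \cite{Nel65}. They store $n+1$ points and usually replace one at a time. Cao, Hu and Wang \cite{CHW25} recently introduced the regular simplicial search method (RSSM), which reflects the worst vertex if this gives a sufficient decrease and shrinks the simplex otherwise. Their main theorem \cite[Theorem~4.6]{CHW25} is an $\cO(n^3/\eps^2)$ bound. We know of no better bound for a method of this type on general smooth functions, and of no matching lower bound.

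This paper determines the worst--case order of RSSM. Let $L$ be the Lipschitz constant of the gradient, and let $\Phi_0$ be the initial gap defined in Section~\ref{sec:notation}. For an initial radius that is not too small, the results are the following.

\begin{itemize}
\item RSSM finds an $\eps$--stationary point in $\cO(n^{5/2}L\Phi_0/\eps^2)$ iterations and evaluations (Theorem~\ref{thm:ncvx}). A lower bound of the same order holds in every dimension $n\ge2$, uniformly in the shrinking and acceptance parameters (Theorem~\ref{thm:lower}).
\item Under the Polyak--\L{}ojasiewicz (PL) condition with constant $\mu$, and hence under strong convexity, RSSM finds an $\eps$--optimal point in
\[
\cO\Bigl(\frac L\mu\Bigl(n^{5/2}+n^2\log\frac{\Phi_0}{\eps}\Bigr)\Bigr)
\]
iterations. Both terms are necessary (Theorems~\ref{thm:pl} and~\ref{thm:lower-sc}). The PL bound in \cite{CHW25} is polynomial in $1/\eps$.
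\item For convex functions whose initial sublevel set has radius $R$, the order is $\Theta(n^{5/2}LR^2/\eps)$ (Theorems~\ref{thm:cvx} and~\ref{thm:lower}). The bounds $\cO(n^2/\eps)$ and $\cO(n^2\log(1/\eps))$ stated in \cite{CHW25} are incompatible with our lower bounds. Remark~\ref{rem:error} traces this to a sign error.
\item If a reflection of the whole simplex through its best vertex is tried before shrinking, then $\cO(n^2L\Phi_0/\eps^2)$ evaluations suffice in the nonconvex case (Theorem~\ref{thm:variant}).
\end{itemize}

After a review of earlier work and notation, Section~\ref{sec:prelim} explains the idea and collects error bounds. Section~\ref{sec:alg} describes the algorithm and the effect of its steps. The upper bounds are proved in Sections~\ref{sec:ncvx} and~\ref{sec:cvx}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:variant} treats the modified method, and Section~\ref{sec:conclusion} closes the paper.

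\subsection{Related Work}

Most of the theory of simplex--type methods is qualitative. Convergence for the method of Spendley et al.\ was obtained by Yu \cite{Yu79} in 1979. In 1991, Torczon \cite{Tor91} analyzed multidirectional search, whose basic move reflects all vertices through the best one. We borrow this move in Section~\ref{sec:variant}.

In 1998, McKinnon \cite{Mck98} showed that the Nelder--Mead method can fail on a smooth strictly convex function, while Lagarias et al.\ \cite{Lag98} gave positive results in low dimensions. In 1999, Kelley \cite{Kel99} and Tseng \cite{Tse99} brought sufficient decrease conditions into simplicial search.

Quantitative results began in 2023 with the interpolation and extrapolation error bounds of Cao, Wen and Yuan \cite{Cao23}. These gave $\cO(n^3/\eps^2)$ iterations for a reflection--only method with a fixed radius of order $\eps/(nL)$. In 2025, Cao, Hu and Wang \cite{CHW25} extended the analysis to shrinking steps. We take from these two papers the algorithm, the error bounds, the lower bound on the radius, and the use of the mean vertex value to measure progress. Both papers estimate each reflection separately. Our improvement comes from relating the reflections to one another.

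\subsection{Notation}\label{sec:notation}

Throughout, $n\ge2$. At iteration $k$ the simplex $\Theta_k$ is regular, meaning that all its edges have equal length. Its vertices are ordered so that $f(\bx_1^{(k)})\le\dots\le f(\bx_{n+1}^{(k)})$, with ties broken arbitrarily. We omit the superscript when $k$ is clear, and write:
\begin{itemize}
\item $\bc_k$ for the centroid, $\delta_k=\|\bx_i-\bc_k\|$ for the radius, and $\bg_k=\nabla f(\bc_k)$;
\item $\bx_r=-\bx_{n+1}+\frac2n\sum_{i=1}^n\bx_i$ for the reflected point;
\item $\bar f_k=\frac1{n+1}\sum_i f(\bx_i)$ and $\sigma_k^2=\frac1{n+1}\sum_i(f(\bx_i)-\bar f_k)^2$ for the mean and the variance of the vertex values;
\item $a_k=f(\bx_{n+1})-\bar f_k$ and $b_k=\bar f_k-f(\bx_1)$ for the two extreme deviations;
\item $s_k=\bar f_k-\bar f_{k+1}$ for the decrease of the mean, and $\eta_k=L\delta_k^2$.
\end{itemize}
The \emph{depth} of a point $\bx$ at iteration $k$ is $\bar f_k-f(\bx)$. Optimality and stationarity are measured by
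\[
\Phi_k:=\bar f_k-f^\star+\tfrac12\eta_k,\qquad \chi_k:=\|\bg_k\|+L\delta_k .
\]
The algorithm has two parameters $\beta$ and $\gamma$. Constants named $C,C_0,C_1,\dots$ and those hidden in $\cO(\cdot)$ depend only on $\beta$ and $\gamma$. We put $\log_+=\max\{\log,0\}$.

\section{Intuition and Preliminaries}\label{sec:prelim}

\subsection{Intuition}

A reflection lowers the mean by about $2a_k/n$, and $\sigma_k$ is about $\delta_k\|\bg_k\|/\sqrt n$. If one vertex lies far below $n$ nearly equal ones, then $a_k$ is only about $\sigma_k/\sqrt n$. The bound $\cO(n^3/\eps^2)$ allows this configuration at every iteration. Two questions therefore decide the true order:
\begin{itemize}
\item Can this configuration persist over many reflections?
\item Can it make the algorithm shrink too much?
\end{itemize}

The first answer is no. A reflection puts the new vertex about as far below the mean as the old one was above it, and it nearly conserves the variance. Thus new low outliers do not form, while old ones disappear as the mean descends toward them. After a short transient, each reflection gains at least a constant multiple of $\delta_k\|\bg_k\|/n^{3/2}$.

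The second answer is yes. Shrinking preserves the configuration, and a run of shrinking steps can push the radius down to order $\eps/(nL)$. The two answers together give the exponent $5/2$.

\subsection{Assumptions and Error Bounds}

The next assumption is always in force.

\begin{assumption}\label{as:smooth}
The gradient of $f:\R^n\to\R$ is $L$--Lipschitz, and $f^\star:=\inf f>-\infty$.
\end{assumption}

Define the scaled extrapolation error
\[
\xi_k:=\frac{n}{2n+2}\Bigl(f(\bx_r)+f(\bx_{n+1})-\frac2n\sum_{i=1}^nf(\bx_i)\Bigr).
\]

\begin{lemma}[Error Bounds]\label{lem:error}
For every $k$, every $i$ and every $\gamma\in(0,1)$,
\begin{gather}
|\xi_k|\le\eta_k,\label{eq:xi}\\
|\bar f_k-f(\bc_k)|\le\tfrac12\eta_k,\label{eq:centroid}\\
\bigl|f(\gamma\bx_i+(1-\gamma)\bx_1)-\gamma f(\bx_i)-(1-\gamma)f(\bx_1)\bigr|\le\tfrac{n+1}{n}\gamma(1-\gamma)\eta_k,\label{eq:shrinkerr}\\
\bigl|\sigma_k-\delta_k\|\bg_k\|/\sqrt n\bigr|\le\tfrac12\eta_k,\label{eq:sigma}\\
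\sigma_k^2\le a_kb_k,\qquad b_k\le na_k.\label{eq:bd}
\end{gather}
\end{lemma}

Estimates \eqref{eq:xi}--\eqref{eq:sigma} restate bounds from \cite{Cao23,CHW25}, and the first part of \eqref{eq:bd} is the Bhatia--Davis inequality \cite{BD00}. Short proofs are given in the appendix. From \eqref{eq:centroid} and the standard inequality $\|\nabla f\|^2\le2L(f-f^\star)$ we obtain
\begin{equation}\label{eq:phi}
f(\bc_k)-f^\star\le\Phi_k\le f(\bc_k)-f^\star+\eta_k,\qquad \eta_k\le2\Phi_k,\qquad \chi_k^2\le8L\Phi_k .
\end{equation}

\section{The Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is \cite[Algorithm~2]{CHW25}, without any change.

\begin{algorithm}[ht]
\caption{Regular Simplicial Search Method \cite{CHW25}}\label{alg}
\begin{algorithmic}[1]
\Require A regular simplex $\Theta_0$ of radius $\delta_0$, parameters $\beta>0$ and $\gamma\in(0,1)$, and $L$.
\For{$k=0,1,2,\dots$}
\State Order the vertices of $\Theta_k$ by value and evaluate $f(\bx_r)$.
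\If{$f(\bx_r)-f(\bx_{n+1})\le-\frac{2n+2}{n}\beta L\delta_k^2$}
\State \emph{Reflection step:} replace $\bx_{n+1}$ by $\bx_r$, so that $\delta_{k+1}=\delta_k$.
\Else
\State \emph{Shrinking step:} replace each $\bx_i$ by $\gamma\bx_i+(1-\gamma)\bx_1$, so that $\delta_{k+1}=\gamma\delta_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A reflection step costs one evaluation and a shrinking step costs $n+1$. A \emph{stage} is a maximal run of iterations with the same radius. Since $f$ is bounded below, each stage consists of finitely many reflection steps, possibly none, followed by one shrinking step.

\begin{lemma}[Effect of a Reflection Step]\label{lem:reflect}
Iteration $k$ is a reflection step if and only if $a_k-\xi_k\ge\beta\eta_k$. In that case
\begin{equation}\label{eq:step}
\Phi_k-\Phi_{k+1}=s_k=\frac2n(a_k-\xi_k)\ge\frac{2\beta}{n}\eta_k,\qquad \sigma_{k+1}^2=\sigma_k^2-2s_k\xi_k .
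\end{equation}
The new vertex has depth $a_k-2\xi_k$ at iteration $k+1$. Neither the largest nor the smallest vertex value increases.
\end{lemma}

\begin{proof}
We drop the index $k$. The $n$ best vertices have mean value $\bar f-a/n$, so
\[
f(\bx_r)-f(\bx_{n+1})=-\frac{2n+2}{n}(a-\xi).
\]
This gives the acceptance criterion and the formula for $s$. The deviation from the mean of each retained vertex increases by $s$. The new vertex has deviation $a-ns=-a+2\xi$. The retained deviations had sum $-a$, and hence
\[
(n+1)(\sigma_{k+1}^2-\sigma_k^2)=(a-ns)^2-a^2-2as+ns^2=(n+1)s(ns-2a)=-2(n+1)s\xi .
\]
The last assertion holds because a worst vertex is replaced by a better point.
\end{proof}

The next lemma is a form of \cite[Lemmas~4.1 and~4.3]{CHW25}. Put $\kappa:=(2+\beta)n$.

\begin{lemma}[Effect of a Shrinking Step]\label{lem:shrink}
If iteration $k$ is a shrinking step, then
\[
a_k<(1+\beta)\eta_k,\qquad \chi_k\le\kappa L\delta_k,\qquad \Phi_{k+1}\le\Phi_k-\tfrac12(1-\gamma)^2\eta_k .
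\]
Consequently $\Phi_k$ decreases at every iteration. If $\chi_k>\eps$ for all $k<N$, then
\begin{equation}\label{eq:radius}
\delta_k\ge\min\Bigl\{\delta_0,\frac{\gamma\eps}{\kappa L}\Bigr\}\qquad\text{for all }k\le N .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $a_k$ follows from Lemma~\ref{lem:reflect} and \eqref{eq:xi}. By \eqref{eq:bd} we have $\sigma_k\le\sqrt n\,a_k$, so \eqref{eq:sigma} gives
\[
\chi_k\le\bigl((1+\beta)n+\tfrac12\sqrt n+1\bigr)L\delta_k\le\kappa L\delta_k .
\]
Summing \eqref{eq:shrinkerr} over the $n$ moved vertices gives $\bar f_{k+1}\le\bar f_k+\gamma(1-\gamma)\eta_k$. Together with $\eta_{k+1}=\gamma^2\eta_k$, this proves the third inequality. Finally, a shrinking step with $\chi_k>\eps$ produces a radius larger than $\gamma\eps/(\kappa L)$, which yields \eqref{eq:radius}.
\end{proof}

One reflection moves the centroid by $2\delta_k/n$. Over many reflections, the average speed is smaller by a factor of order at least $\sqrt n$. Put $q:=\lceil n/2\rceil$.

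\begin{lemma}[Speed of the Centroid]\label{lem:speed}
If exactly $T$ of the iterations $j,\dots,k-1$ are reflection steps, then
\[
\|\bc_k-\bc_j\|\le\frac{2\delta_j}{\sqrt n}\Bigl\lceil\frac Tq\Bigr\rceil+2(\delta_j-\delta_k).
\]
\end{lemma}

\begin{proof}
A shrinking step $l$ moves each vertex by at most $2(\delta_l-\delta_{l+1})$. This settles $T=0$. By splitting the iterations into blocks, it remains to treat $1\le T\le q$.

Give the vertices permanent labels, each new point inheriting the label of the point it replaces. There are $p:=n+1-q\ge(n+1)/2$ labels that are not reflected in these iterations. Let $\by_l$ be the average of the corresponding vertices of $\Theta_l$. By the inner products \eqref{eq:geom},
\[
\|\by_l-\bc_l\|^2=\frac{n+1-p}{np}\,\delta_l^2\le\frac{\delta_j^2}{n}.
\]
The point $\by_l$ moves only at shrinking steps, so $\|\by_k-\by_j\|\le2(\delta_j-\delta_k)$. The triangle inequality completes the proof.
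\end{proof}

\section{Complexity on Nonconvex Smooth Functions}\label{sec:ncvx}

Let $N_\eps:=\min\{k:\|\nabla f(\bc_k)\|\le\eps\}$.

\subsection{Worst--Case Complexity for General Smooth Functions}

\subsubsection{Vertex Values within a Stage}

We first show that the worst vertex cannot be an outlier after $n$ reflections. If it were, the preceding reflections would have created many deep vertices, and these would make the variance large.

\begin{lemma}[Height of the Worst Vertex]\label{lem:high}
If iterations $k-n,\dots,k-1$ are reflection steps, then $a_k\le16\max\{\sigma_k,\eta_k\}$.
\end{lemma}

\begin{proof}
Write $a=a_k$ and $\eta=\eta_k$, and suppose that $a>16\eta$. Define
\[
D_j:=\bar f_j-\bar f_k,\qquad p_j:=a_j-\xi_j=\frac n2s_j,\qquad J:=\{j:\ k-n\le j<k,\ D_{j+1}\le a/8\}.
\]
Since $D_j$ decreases to $D_k=0$, the set $J$ is an interval ending at $k-1$.

Let $j\in J$. The largest vertex value does not increase, so $a_j+s_j+D_{j+1}\ge a$. As $s_j\le p_j$, we get
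\[
2p_j\ge a_j+s_j-\xi_j\ge a-\frac a8-\frac a{16},\qquad\text{and so}\qquad p_j\ge\frac{3a}8 .
\]
At iteration $k$, the point created at iteration $j$ has depth
\[
p_j-\xi_j-D_{j+1}\ge p_j-\frac{3a}{16}\ge\frac{p_j}2>0 .
\]
Its value is thus below all of $\bar f_{j+1},\dots,\bar f_k$. It is therefore never the worst vertex in between, and it belongs to $\Theta_k$. Different indices $j\in J$ give different vertices of $\Theta_k$.

Next, $\sum_{j\in J}s_j\ge a/8$. Indeed, if $|J|=n$, the sum is at least $3a/4$. Otherwise $j_0:=\min J$ exceeds $k-n$, and the sum equals $D_{j_0}$, which exceeds $a/8$ because $j_0-1\notin J$. It follows that
\[
(n+1)\sigma_k^2\ge\frac14\sum_{j\in J}p_j^2\ge\frac14\cdot\frac{3a}8\cdot\frac n2\cdot\frac a8=\frac{3n}{512}a^2\ge\frac{n+1}{256}a^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Depth of New Vertices]\label{lem:deep}
Let $j<k$, and let iterations $j-n,\dots,k-1$ be reflection steps. Then the point created at iteration $j$ has depth at most $32(\sigma_k+17\eta_k)$ at iteration $k$.
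\end{lemma}

\begin{proof}
Put $\eta=\eta_k$ and $D=\bar f_{j+1}-\bar f_k\ge0$. The depth in question is $a_j-2\xi_j-D$. Summing the variance identity in \eqref{eq:step} gives $\sigma_j^2\le\sigma_k^2+2\eta(s_j+D)$. By the arithmetic--geometric mean inequality,
\[
16\sigma_j\le16\sigma_k+16\sqrt{2\eta(s_j+D)}\le16\sigma_k+\tfrac12(s_j+D)+256\eta .
\]
The right side is also at least $16\eta$, so it bounds $a_j$ by Lemma~\ref{lem:high}. Substituting $s_j\le a_j+\eta$ and rearranging gives $a_j-D\le32\sigma_k+513\eta$. Hence the depth is at most $32\sigma_k+515\eta$.
\end{proof}

\subsubsection{Balanced Iterations}

\begin{definition}
Iteration $k$ is \emph{balanced} if $b_k\le32(\sigma_k+17\eta_k)$.
\end{definition}

\begin{lemma}[Decrease at a Balanced Reflection Step]\label{lem:balanced}
If iteration $k$ is balanced, then $\sigma_k\le32a_k+17\eta_k$. If it is also a reflection step, then
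\[
s_k\ge\frac{\delta_k\chi_k}{C_0\,n^{3/2}},\qquad C_0:=16+\frac{26}{\beta}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bd},
\[
(\sigma_k-17\eta_k)(\sigma_k+17\eta_k)\le\sigma_k^2\le32a_k(\sigma_k+17\eta_k),
\]
which proves the first claim. At a reflection step, $a_k\le\frac n2s_k+\eta_k$ and $\eta_k\le\frac n{2\beta}s_k$. With \eqref{eq:sigma} we obtain
\[
\frac{\delta_k\chi_k}{\sqrt n}\le\sigma_k+\frac32\eta_k\le32a_k+19\eta_k\le16ns_k+51\eta_k\le C_0\,ns_k .\qedhere
\]
\end{proof}

\begin{lemma}[Number of Unbalanced Reflection Steps]\label{lem:unbalanced}
A stage that starts at iteration $t$ contains at most
\[
n+1+\frac{1+\beta}{2\beta}\,n^2\log_+\frac{\Phi_t}{\eta_t}
\]
unbalanced reflection steps.
\end{lemma}

\begin{proof}
We may assume that the stage has more than $n$ reflection steps. For $k\ge t+n$ in the stage, let $h_k$ be the depth at iteration $k$ of the best vertex of $\Theta_{t+n}$. Then $0\le h_{t+n}\le\Phi_t$. Also $h_k\le b_k$, because the smallest vertex value does not increase. At a reflection step, \eqref{eq:bd} and \eqref{eq:step} give
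\[
h_k\le na_k\le\frac{s_k}{\lambda},\qquad \lambda:=\frac{2\beta}{(1+\beta)n^2}\in(0,1).
\]
Thus $h_{k+1}=h_k-s_k\le(1-\lambda)h_k$, and so $h_k\le e^{-\lambda(k-t-n)}\Phi_t$.

Suppose that $k\ge t+n$ is unbalanced. By Lemma~\ref{lem:deep}, the best vertex of $\Theta_k$ was not created at an iteration $j\ge t+n$. It therefore belongs to $\Theta_{t+n}$, and $h_k\ge b_k>\eta_t$. This forces $k-t-n<\lambda^{-1}\log(\Phi_t/\eta_t)$.
\end{proof}

\subsubsection{Worst--Case Complexity (I)}

\begin{theorem}[Nonconvex Upper Bound]\label{thm:ncvx}
Let Assumption~\ref{as:smooth} hold, let $\eps>0$, and put $\underline\delta:=\min\{\delta_0,\gamma\eps/(\kappa L)\}$. If $\chi_k>\eps$ for all $k<N$, then
\begin{equation}\label{eq:main}
N\le C\,\frac{n^{3/2}\,\Phi_0}{\eps\,\underline\delta},
\end{equation}
and the same bound holds for the number of evaluations made in these $N$ iterations. In particular, if $\delta_0\ge\gamma\eps/(\kappa L)$, then
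\[
N_\eps=\cO\Bigl(\frac{n^{5/2}L\Phi_0}{\eps^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Assume $N\ge1$, and put $Y:=\Phi_0/(\eps\underline\delta)$ and $\ell:=\log(4Y)$. By \eqref{eq:phi} we have $\eps^2<8L\Phi_0$. Hence
\[
Y\ge\frac{\kappa L\Phi_0}{\eps^2}\ge\frac n4,\qquad
\frac{\delta_0^2}{\underline\delta^2}\le\frac{2\Phi_0}{L\underline\delta^2}=\frac{2\eps^2}{L\Phi_0}Y^2\le(4Y)^2 .
\]
By \eqref{eq:radius}, $\delta_k\ge\underline\delta$ for $k\le N$. So at most $1+\ell/\log(1/\gamma)$ stages start before iteration $N$, and each of them satisfies $\log_+(\Phi_t/\eta_t)\le2\ell$.

By Lemma~\ref{lem:balanced}, each balanced reflection step $k<N$ lowers $\Phi_k$ by at least $\eps\underline\delta/(C_0n^{3/2})$. Since $\Phi_k$ is positive and decreasing, there are at most $C_0n^{3/2}Y$ such steps. Adding the unbalanced reflection steps from Lemma~\ref{lem:unbalanced} and one shrinking step per stage, we get
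\[
N\le C_0n^{3/2}Y+\Bigl(1+\frac{\ell}{\log(1/\gamma)}\Bigr)\Bigl(n+2+\frac{1+\beta}{\beta}n^2\ell\Bigr).
\]
To count evaluations, replace $n+2$ by $2n+2$. In both cases the last product is $\cO(n^2\ell^2)$, because $\ell\ge\log2$. Since $n\le4Y$,
\[
n^2\ell^2\le n^{3/2}\sqrt{4Y}\log^2(4Y)=\cO(n^{3/2}Y).
\]
This proves \eqref{eq:main}. The last assertion follows because $\chi_k>\eps$ for $k<N_\eps$.
\end{proof}

\begin{remark}
The hypothesis on $\delta_0$ in \cite[Theorem~4.6]{CHW25} implies $\delta_0\ge\gamma\eps/(\kappa L)$. The initial gap used there is $\bar f_0-f^\star+\frac{\gamma}{1+\gamma}L\delta_0^2$, which agrees with $\Phi_0$ up to a factor depending on $\gamma$. Thus Theorem~\ref{thm:ncvx} gains a factor of order $\sqrt n$ in exactly the same setting.
\end{remark}

\subsection{Worst--Case Complexity under the PL Condition}

\begin{assumption}\label{as:pl}
For some $\mu\in(0,L]$ we have $\|\nabla f(\bx)\|^2\ge2\mu(f(\bx)-f^\star)$ for all $\bx$.
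\end{assumption}

Repeated use of Theorem~\ref{thm:ncvx} would give $\cO(n^{5/2}L/\mu)$ iterations for each halving of the gap. In fact this price is paid only once, because the radius can be driven far below $\|\bg_k\|/(\sqrt nL)$ only in an early part of the run.

\subsubsection{Shrinking Steps after a Long Stage}

The three lemmas below use only Assumption~\ref{as:smooth}. Define
\[
r_k:=\frac{\|\bg_k\|}{\sqrt n\,L\delta_k},\qquad B_k:=\frac{b_k}{\eta_k},\qquad m:=\Bigl\lceil\frac2\beta\Bigr\rceil .
\]
A shrinking step $k$ moves the centroid by $(1-\gamma)\delta_k$, so
\begin{equation}\label{eq:r-shrink}
r_{k+1}\ge\frac{r_k-n^{-1/2}}{\gamma}.
\end{equation}
If iterations $t,\dots,t+T-1$ are reflection steps, then Lemma~\ref{lem:speed} gives
\begin{equation}\label{eq:r-reflect}
r_{t+T}\ge r_t-\frac2n\Bigl\lceil\frac Tq\Bigr\rceil\ge r_t-\frac2n-\frac{4T}{n^2}.
\end{equation}

\begin{lemma}[The Radius Stays Small]\label{lem:persist}
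There is $n_1=n_1(\beta,\gamma)$ such that the following holds for $n\ge n_1$. Suppose that either $t$ starts a stage and $r_t\ge\beta/4$, or the $mq$ iterations preceding $t$ are reflection steps. Then $r_k\ge\beta/8$ for all $k\ge t$.
\end{lemma}

\begin{proof}
First let $k$ be any iteration preceded by $mq$ consecutive reflection steps, and put $j=k-mq$. By \eqref{eq:step} and \eqref{eq:centroid},
\[
f(\bc_j)-f(\bc_k)\ge(m\beta-1)\eta_k\ge\tfrac12m\beta\eta_k .
\]
Lemma~\ref{lem:speed} gives $\|\bc_j-\bc_k\|\le2m\delta_k/\sqrt n$, so smoothness yields
\[
f(\bc_j)-f(\bc_k)\le2m\eta_k\Bigl(r_k+\frac mn\Bigr).
\]
Hence $r_k\ge\beta/4-m/n$.

Next, if a stage starts at $t$ with $r_t\ge\beta/4$, then \eqref{eq:r-reflect} gives $r_k\ge\beta/4-2m/n$ for the iterations $k<t+mq$ of that stage. Under either hypothesis, therefore, $r_k\ge\beta/4-2m/n$ from $t$ to the end of its stage. Choose $n_1$ so that, for $n\ge n_1$,
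\[
\frac\beta4-\frac{2m}n\ge\max\Bigl\{\frac\beta8,\ \frac{\gamma\beta}4+\frac1{\sqrt n}\Bigr\}.
\]
By \eqref{eq:r-shrink}, the next stage starts with $r\ge\beta/4$. Induction over the stages completes the proof.
\end{proof}

\begin{lemma}[Depth at Consecutive Shrinking Steps]\label{lem:consecutive}
There is $C_1>0$ such that, if $k<k'$ are consecutive shrinking steps and $T=k'-k-1$, then
\[
B_{k'}\le\max\Bigl\{\frac{B_k+3}{\gamma}-\frac{2\beta T}{n},\ C_1\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $t=k+1$ and $\eta=\eta_t=\gamma^2\eta_k$. By \eqref{eq:shrinkerr}, each deviation from the mean in $\Theta_t$ differs from $\gamma$ times the corresponding deviation in $\Theta_k$ by at most $3\gamma\eta_k$. With Lemma~\ref{lem:shrink}, this gives
\[
b_t\le\frac{B_k+3}{\gamma}\,\eta,\qquad a_t\le\frac{4+\beta}{\gamma}\,\eta .
\]
There are three cases for the best vertex of $\Theta_{k'}$.

If it belongs to $\Theta_t$, then $b_{k'}\le b_t-2\beta\eta T/n$ by \eqref{eq:step}.

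Suppose it was created at an iteration $j$ with $t\le j<t+n$. Every reflection step $l$ of the stage satisfies $a_{l+1}+\eta\le a_l+s_l+\eta\le(1+2/n)(a_l+\eta)$. Hence
\[
b_{k'}\le a_j+2\eta\le e^2(a_t+\eta)+\eta=\cO(\eta).
\]

If it was created at an iteration $j\ge t+n$, then $k'$ is balanced by Lemma~\ref{lem:deep}. Lemmas~\ref{lem:balanced} and~\ref{lem:shrink} give $\sigma_{k'}\le(49+32\beta)\eta$, and again $b_{k'}=\cO(\eta)$.
\end{proof}

Put $C_2:=\max\{m,(4+\beta)/(2\beta\gamma)\}$. A stage is \emph{long} if it is not the initial stage and contains at least $C_2n^2$ reflection steps.

\begin{lemma}[Gradient Bound after a Long Stage]\label{lem:long}
There is $C_3$ such that every shrinking step $k$ in or after a long stage satisfies $\chi_k\le C_3\sqrt n\,L\delta_k$.
\end{lemma}

\begin{proof}
Put $A:=4/(1-\gamma)$ and $K:=8(C_1+A)/\beta$. For $n$ below any threshold depending on $\beta$ and $\gamma$, the claim follows from Lemma~\ref{lem:shrink}. We may therefore assume
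\begin{equation}\label{eq:nlarge}
n\ge n_1,\qquad \frac K{\sqrt n}+\frac{2K}n\le1,\qquad 2K\le\beta n .
\end{equation}

Every shrinking step has $B_k\le(1+\beta)n$, by \eqref{eq:bd} and Lemma~\ref{lem:shrink}. By Lemma~\ref{lem:consecutive} and the choice of $C_2$, the shrinking step that ends a long stage has $B_k\le C_1$. By Lemma~\ref{lem:persist}, $r_k\ge\beta/8$ from that step onward. We claim that this shrinking step and all later ones satisfy
\begin{equation}\label{eq:invariant}
B_k+A\le Kr_k .
\end{equation}

By the choice of $K$, the claim holds at any of these steps for which $B_k\le C_1$, and in particular at the first. Suppose it holds at $k$, and let the next shrinking step $k'=k+T+1$ have $B_{k'}>C_1$. Since $\gamma A=A-4$, Lemma~\ref{lem:consecutive} gives
\[
B_{k'}+A\le\frac{B_k+A-1}{\gamma}-\frac{2\beta T}n\le\frac{Kr_k-1}{\gamma}-\frac{2\beta T}n .
\]
On the other hand, \eqref{eq:r-shrink}, \eqref{eq:r-reflect} and \eqref{eq:nlarge} give
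\[
Kr_{k'}\ge\frac{Kr_k}{\gamma}-\frac{K}{\gamma\sqrt n}-\frac{2K}n-\frac{4KT}{n^2}\ge\frac{Kr_k-1}{\gamma}-\frac{2\beta T}n .
\]
This proves \eqref{eq:invariant} by induction.

At each of these steps, \eqref{eq:sigma}, \eqref{eq:bd} and $a_k<(1+\beta)\eta_k$ now yield
\[
r_k\le\sqrt{(1+\beta)B_k}+\frac12\le\sqrt{(1+\beta)Kr_k}+\frac12\le\frac{r_k+(1+\beta)K+1}{2}.
\]
Thus $r_k\le(1+\beta)K+1$. Since $\chi_k\le(r_k+1)\sqrt nL\delta_k$, the lemma follows.
\end{proof}

\subsubsection{Worst--Case Complexity (II)}

Let $M_\eps:=\min\{k:\Phi_k\le\eps\}$. At that iteration both $f(\bc_k)-f^\star$ and $\bar f_k-f^\star$ are at most $\eps$, and $\|\bg_k\|^2\le2L\eps$.

\begin{theorem}[Upper Bound under the PL Condition]\label{thm:pl}
Under Assumptions~\ref{as:smooth} and~\ref{as:pl}, for $0<\eps\le\Phi_0$,
\[
M_\eps=\cO\Bigl(\frac L\mu\Bigl(n^{5/2}+n^2\log\frac{\Phi_0}\eps\Bigr)+\frac{n^{3/2}}{\delta_0}\sqrt{\frac{\Phi_0}{\mu}}\Bigr).
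\]
The last term can be dropped if $\delta_0\ge\sqrt{\mu\Phi_0}/(nL)$.
\end{theorem}

\begin{proof}
Put $Q=L/\mu$. By \eqref{eq:phi} and the PL condition,
\begin{equation}\label{eq:plchi}
\mu\Phi_k\le\tfrac12\|\bg_k\|^2+\mu L\delta_k^2\le\chi_k^2 .
\end{equation}
We split the iterations before $M_\eps$ into three groups, some of which may be empty.

\emph{The initial stage and the first long stage.} Consider any stage, starting at $t$, and put $X_t:=\sqrt{\Phi_t/\mu}/\delta_t$. By Lemma~\ref{lem:balanced} and \eqref{eq:plchi}, each of its balanced reflection steps satisfies
\[
\sqrt{\Phi_k}-\sqrt{\Phi_{k+1}}\ge\frac{s_k}{2\sqrt{\Phi_k}}\ge\frac{\delta_t\sqrt\mu}{2C_0n^{3/2}} .
\]
So there are at most $2C_0n^{3/2}X_t$ of them. We also have $\Phi_t/\eta_t\le X_t^2$ and $\log_+X_t\le\frac12\log n+X_t/\sqrt n$. By Lemma~\ref{lem:unbalanced}, the whole stage has $\cO(n^{5/2}+n^{3/2}X_t)$ iterations. If $t>0$, Lemma~\ref{lem:shrink} gives
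\begin{equation}\label{eq:stagestart}
\sqrt{\mu\Phi_t}\le\chi_{t-1}\le\frac{\kappa L\delta_t}{\gamma},
\end{equation}
so $X_t\le\kappa Q/\gamma$. The two stages in this group therefore contribute $\cO(n^{5/2}Q+n^{3/2}X_0)$ iterations.

\emph{The other stages that are not preceded by a long stage.} Each has $\cO(n^2)$ iterations. If such a stage starts at $t<M_\eps$, then \eqref{eq:stagestart} and $\delta_0^2\le2\Phi_0/L$ give
\[
\frac{\delta_0}{\delta_t}\le\frac\kappa\gamma\sqrt{\frac{2Q\Phi_0}{\eps}} .
\]
Hence there are $\cO(\log(nQ)+\log(\Phi_0/\eps))$ such stages. Together they contribute $\cO(n^{5/2}Q+n^2\log(\Phi_0/\eps))$ iterations.

\emph{The iterations after the first long stage.} Let $k$ be one of them, and let $j$ be the last shrinking step before $k$. By \eqref{eq:plchi} and Lemma~\ref{lem:long},
\[
\mu\Phi_k\le\chi_j^2\le\frac{C_3^2\,nL\,\eta_k}{\gamma^2}.
\]
Every iteration lowers $\Phi_k$ by at least $\min\{2\beta,(1-\gamma)^2\}\,\eta_k/n$. Thus $\Phi_{k+1}\le\bigl(1-1/(Cn^2Q)\bigr)\Phi_k$, and this group contributes at most $1+Cn^2Q\log(\Phi_0/\eps)$ iterations.
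\end{proof}

\section{Complexity on Convex and Strongly Convex Smooth Functions}\label{sec:cvx}

A $\mu$--strongly convex function satisfies Assumption~\ref{as:pl}, so Theorem~\ref{thm:pl} covers that case. For convex functions we adopt the hypothesis of \cite{CHW25}.

\begin{assumption}\label{as:cvx}
The function $f$ is convex and has a minimizer $\bx^\star$ such that $\|\bx-\bx^\star\|\le R$ whenever $f(\bx)\le\bar f_0$.
\end{assumption}

\begin{theorem}[Convex Upper Bound]\label{thm:cvx}
Under Assumptions~\ref{as:smooth} and~\ref{as:cvx}, for $0<\eps\le\Phi_0$,
\[
M_\eps=\cO\Bigl(\frac{n^{5/2}LR^2}{\eps}+\frac{n^{3/2}R}{\delta_0}\log\frac{2\Phi_0}{\eps}\Bigr).
\]
The last term can be dropped if $\delta_0\ge\Phi_0/(nLR)$.
\end{theorem}

\begin{proof}
By convexity, shrinking does not increase $\bar f_k$, and $f(\bc_k)\le\bar f_k\le\bar f_0$. Hence $\|\bc_k-\bx^\star\|\le R$ for all $k$. The best vertex of $\Theta_0$ is also within $R$ of $\bx^\star$, so $\delta_k\le\delta_0\le2R$. By \eqref{eq:phi},
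\[
\Phi_k\le R\|\bg_k\|+L\delta_k^2\le2R\chi_k .
\]

Let $k_j$ be the first index with $\Phi_k\le2^{-j}\Phi_0$, and put $\omega_j:=2^{-j}\Phi_0/(4R)$. Then $\chi_k>\omega_j$ for all $k<k_{j+1}$, and \eqref{eq:radius} gives $\delta_{k_j}\ge\min\{\delta_0,\gamma\omega_j/(\kappa L)\}$. Apply Theorem~\ref{thm:ncvx} with tolerance $\omega_j$ to the run that starts from $\Theta_{k_j}$. It shows, inductively, that $k_{j+1}$ is finite and that
\[
k_{j+1}-k_j\le4Cn^{3/2}R\Bigl(\frac1{\delta_0}+\frac{4\kappa LR\,2^j}{\gamma\Phi_0}\Bigr).
\]
Summing over $0\le j<\lceil\log_2(\Phi_0/\eps)\rceil$ proves the bound. The last assertion follows from $\log x\le x$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

Our examples make the algorithm shrink repeatedly while it is far from the minimizer. The small simplex then has to cover the whole distance.

\begin{lemma}[Cost of a Small Radius]\label{lem:travel}
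Suppose that $\|\bc_k-\bx^\star\|\ge\rho$ for all $k\le k_0$, and that $\delta_{k_0}\le\rho/8$. Then at least $n^{3/2}\rho/(16\delta_{k_0})$ reflection steps precede any iteration with $\|\bc_k-\bx^\star\|\le\rho/4$.
\end{lemma}

\begin{proof}
If $T$ of the iterations $k_0,\dots,k-1$ are reflection steps, Lemma~\ref{lem:speed} gives
\[
\frac{3\rho}4\le\frac{2\delta_{k_0}}{\sqrt n}\Bigl(1+\frac{2T}n\Bigr)+2\delta_{k_0}\le\frac\rho2+\frac{4\delta_{k_0}T}{n^{3/2}} .\qedhere
\]
\end{proof}

\subsection{Nonconvex and Convex Classes}

\begin{theorem}[The Exponent $5/2$ Is Sharp]\label{thm:lower}
Fix any $n\ge2$, $L>0$, $\beta>0$, $\gamma\in(0,1)$ and any initial regular simplex.
\begin{itemize}
\item[(a)] If $\Delta\ge4L\delta_0^2$ and $0<\eps\le\sqrt{L\Delta}/32$, then some $f$ satisfying Assumption~\ref{as:smooth} has $\Phi_0\le\Delta$ and
\[
N_\eps\ge2^{-12}\max\Bigl\{\frac{n^{5/2}L\Delta}{\eps^2},\ \frac{n^{3/2}\Delta}{\eps\,\delta_0}\Bigr\}.
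\]
\item[(b)] If $R\ge10\delta_0$ and $0<\eps\le2^{-12}LR^2$, then for some $f$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:cvx}, at least $2^{-14}n^{5/2}LR^2/\eps$ reflection steps precede any iteration with $f(\bc_k)-f^\star\le\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The function.} Label the vertices of $\Theta_0$ as $\by_1,\dots,\by_{n+1}$, and place the origin at $\by_1$. Let $\bp=\frac1n\sum_{i\le n}\by_i$. Let $\bw$ and $\bu$ be the unit vectors along $\bp$ and $\by_{n+1}-\bp$. Then $\bu$ is orthogonal to $\by_1,\dots,\by_n$ and to $\bw$. For $\rho>0$ and $0<\mu\le L/32$, define
\[
f(\bx)=\frac\mu2\|\bx+\rho\bw\|^2+\psi(\ip{\bu}{\bx}),\qquad
\psi(t)=\int_0^{|t|}\min\Bigl\{\frac{L\tau}2,\,2\mu\rho\Bigr\}\,d\tau .
\]
This function is $L$--smooth and $\mu$--strongly convex, with $\bx^\star=-\rho\bw$ and $f^\star=0$. It is invariant under reflection in the hyperplane $\bu^\perp$. Since $\psi'$ is concave on $[0,\infty)$ and vanishes at $0$,
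\[
\psi(t)\ge\tfrac12t\,\psi'(t)=\min\{Lt^2/4,\ \mu\rho t\}\qquad(t\ge0).
\]

\emph{The initial shrinking steps.} Suppose that $\Theta_k$ has the vertices $\bx_i=\gamma^k\by_i$ and radius $\delta\ge8\mu\rho/(nL)$. By \eqref{eq:facet} and symmetry,
\[
\ip{\bu}{\bx_{n+1}}=\frac{n+1}{n}\delta,\qquad
\ip{\bw}{\bx_{n+1}}=\frac{\sqrt{n^2-1}}{n}\delta,\qquad
\ip{\bw}{\bx_i}=\frac{\sqrt{n^2-1}}{n-1}\delta\quad(2\le i\le n).
\]
The vertices $\bx_2,\dots,\bx_{n+1}$ have equal norms. For $2\le i\le n$ we therefore have $f(\bx_i)>f(\bx_1)$ and
\[
f(\bx_{n+1})-f(\bx_i)\ge\psi(\delta)-\frac{\mu\rho\delta}{n}\sqrt{\frac{n+1}{n-1}}>\psi(\delta)-\frac{2\mu\rho\delta}{n}\ge0 .
\]
So $\bx_1$ is the unique best vertex and $\bx_{n+1}$ is the unique worst. The point $\bx_r$ is the mirror image of $\bx_{n+1}$ in $\bu^\perp$ and has the same value. It is rejected, and $\Theta_{k+1}=\gamma^{k+1}\Theta_0$.

The algorithm thus shrinks until the first index $k_0\ge0$ with $\delta_{k_0}<8\mu\rho/(nL)\le\rho/8$. For $k\le k_0$ we have $\ip{\bw}{\bc_k}\ge0$, so $\|\bc_k-\bx^\star\|\ge\rho$. By Lemma~\ref{lem:travel}, reaching $\|\bc_k-\bx^\star\|\le\rho/4$ takes at least
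\begin{equation}\label{eq:lower}
\max\Bigl\{\frac{n^{5/2}L}{128\mu},\ \frac{n^{3/2}\rho}{16\delta_0}\Bigr\}
\end{equation}
reflection steps.

\emph{Proof of (a).} Take $\rho=\Delta/(8\eps)$ and $\mu=32\eps^2/\Delta\le L/32$. We have $f(\mathbf 0)=\mu\rho^2/2$, $\|\nabla f(\mathbf 0)\|=\mu\rho$ and $\|\bc_0\|=\delta_0$. Smoothness and \eqref{eq:phi} give
\[
\Phi_0\le\tfrac12\mu\rho^2+\mu\rho\delta_0+\tfrac32L\delta_0^2\le\mu\rho^2+2L\delta_0^2\le\Delta .
\]
If $\|\bg_k\|\le\eps$, then $\|\bc_k-\bx^\star\|\le\eps/\mu=\rho/4$. Now apply \eqref{eq:lower}.

\emph{Proof of (b).} Take $\rho=R/2$ and $\mu=128\eps/R^2\le L/32$. Every initial vertex has norm at most $2\delta_0\le2\rho/5$, so
\[
\bar f_0\le\frac\mu2\Bigl(\frac{7\rho}5\Bigr)^2+2\mu\rho\cdot\frac{2\rho}5\le2\mu\rho^2 .
\]
By strong convexity, Assumption~\ref{as:cvx} holds with radius $2\rho=R$. If $f(\bc_k)\le\eps$, then $\|\bc_k-\bx^\star\|\le\sqrt{2\eps/\mu}=\rho/4$. Apply \eqref{eq:lower} again.
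\end{proof}

Part (a) matches \eqref{eq:main} simultaneously in $n$, $L$, $\eps$, the initial gap and the initial radius.

\subsection{Strongly Convex and PL Classes}

\begin{theorem}[Both Terms in the Linear Rate Are Sharp]\label{thm:lower-sc}
Let $n\ge n_1(\beta,\gamma)$ and $Q:=L/\mu\ge\max\{1,32/\beta\}$. For every initial regular simplex there is an $L$--smooth, $\mu$--strongly convex quadratic with $\Phi_0\le3L\delta_0^2$ and the following property. For all $0<\eps\le10^{-4}\Phi_0$, the inequality $f(\bc_k)-f^\star\le\eps$ implies
\[
k\ge\frac{\beta}{1024}\cdot\frac L\mu\Bigl(n^{5/2}+n^2\log\frac{\Phi_0}{\eps}\Bigr).
\]
\end{theorem}

\begin{proof}
Place the origin at a vertex of $\Theta_0$. Put $\bw=\bc_0/\delta_0$, $\rho=\sqrt Q\,\delta_0$ and
\[
f(\bx)=\frac\mu2\|\bx+\rho\bw\|^2 .
\]
Then $\Phi_0\le\frac\mu2(\rho+\delta_0)^2+L\delta_0^2\le3\mu\rho^2=3L\delta_0^2$.

In the simplex $\gamma^k\Theta_0$, all nonzero vertices have the same norm and the same $\bw$--coordinate $H=(1+1/n)\delta_k$. So the origin is the best vertex. Whichever other vertex is reflected, its image has the same norm and has $\bw$--coordinate $(1-2/n)H$. Hence
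\[
f(\bx_r)-f(\bx_{n+1})=-\frac{2n+2}{n}\cdot\frac{\mu\rho\delta_k}{n}.
\]
The algorithm therefore shrinks until the first index $k_0\ge0$ with $\delta_{k_0}\le\rho/(\beta Qn)\le\rho/8$, and $\|\bc_k-\bx^\star\|\ge\rho$ for $k\le k_0$. If $f(\bc_k)\le\eps$, then $\|\bc_k-\bx^\star\|\le\rho/4$, so Lemma~\ref{lem:travel} gives $k\ge\beta Qn^{5/2}/16$.

Iteration $k_0$ starts a stage, and $r_{k_0}\ge\beta\sqrt n$. By Lemma~\ref{lem:persist}, for all $k\ge k_0$,
\[
\delta_k\le\frac{8}{\beta Q\sqrt n}\|\bc_k-\bx^\star\|,\qquad\text{and hence}\qquad
W_k:=\|\bc_k-\bx^\star\|-2\delta_k\ge\tfrac12\|\bc_k-\bx^\star\| .
\]
Put $\theta:=32/(\beta Qn)\le1/2$. For $k\ge k_0$ and $0\le l\le q$, Lemma~\ref{lem:speed} gives
\[
W_{k+l}\ge W_k-\frac{2\delta_k}{\sqrt n}\ge(1-\theta)W_k .
\]
Thus $W_k\ge\frac\rho2(1-\theta)^{1+2k/n}\ge\frac\rho4e^{-4\theta k/n}$, and
\[
f(\bc_k)\ge\frac\mu2W_k^2\ge\frac{\Phi_0}{96}\exp\Bigl(-\frac{256\,k}{\beta Qn^2}\Bigr).
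\]
Since $96^2\le\Phi_0/\eps$, the inequality $f(\bc_k)\le\eps$ forces $k\ge\frac{\beta}{512}Qn^2\log(\Phi_0/\eps)$. Averaging the two lower bounds on $k$ proves the theorem.
\end{proof}

In this example $\delta_0\ge\sqrt{\mu\Phi_0}/(nL)$, so the lower bound matches Theorem~\ref{thm:pl}.

\begin{remark}\label{rem:error}
For $\beta=1/2$, the bounds $\cO(n^2/\eps)$ and $\cO(n^2\log(1/\eps))$ are stated in \cite[Theorems~5.11 and~5.12 and the subsequent remark]{CHW25}. Letting $n\to\infty$ in Theorems~\ref{thm:lower}(b) and~\ref{thm:lower-sc} shows that they do not hold as stated.

Both rest on \cite[Lemma~5.3]{CHW25}, which bounds $\|\bg_k\|/(L\delta_k)$ at a shrinking step by $(\beta-\frac12)n+\frac12\sqrt n-\frac12$. The three inequalities in the proof of that lemma give instead $(\beta+\frac12)n+\frac12\sqrt n+\frac12$, so the term linear in $n$ does not cancel. Theorem~\ref{thm:pl} shows that the order $n^2(L/\mu)\log(\Phi_0/\eps)$ is nevertheless correct, for every fixed $\beta>0$, once $\log(\Phi_0/\eps)\ge\sqrt n$.
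\end{remark}

\section{A Variant with Quadratic Dependence on the Dimension}\label{sec:variant}

The examples above exploit the fact that RSSM shrinks when $a_k$ is small, even if $b_k$ is large. The reflection step of multidirectional search \cite{Tor91} detects this situation, at the same cost as a shrinking step. Modify Algorithm~\ref{alg} as follows.

\begin{quote}
When $\bx_r$ is rejected, evaluate $f$ on the regular simplex $\Theta'=\{2\bx_1-\bx_i:1\le i\le n+1\}$, and let $\bar f'$ be the mean value. If $\bar f'\le\bar f_k-2\beta\eta_k$, set $\Theta_{k+1}=\Theta'$. Otherwise shrink $\Theta_k$ as before.
\end{quote}

\begin{theorem}[Complexity of the Modified Method]\label{thm:variant}
Let Assumption~\ref{as:smooth} hold, and let $\delta_0\ge\delta':=\gamma\eps/((\beta+\frac32)\sqrt nL)$. After the initial $n+1$ evaluations, the modified method reaches $\|\nabla f(\bc_k)\|\le\eps$ within $\cO(n^2L\Phi_0/\eps^2)$ function evaluations.
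\end{theorem}

\begin{proof}
Smoothness gives $f(2\bx_1-\bx_i)+f(\bx_i)\le2f(\bx_1)+L\|\bx_i-\bx_1\|^2$. Averaging over $i$ yields
\[
\bar f'\le\bar f_k-2b_k+2\eta_k .
\]
At a shrinking step both trials have failed, so both $a_k$ and $b_k$ are less than $(1+\beta)\eta_k$. By \eqref{eq:bd} and \eqref{eq:sigma}, $\|\bg_k\|\le(\beta+\frac32)\sqrt nL\delta_k$ at such a step. Hence $\delta_k\ge\delta'$ until the tolerance is met.

The three kinds of iteration cost $1$, $n+1$ and $2n+1$ evaluations. They lower $\Phi_k$ by at least $2\beta\eta_k/n$, $2\beta\eta_k$ and $\frac12(1-\gamma)^2\eta_k$, respectively. The decrease per evaluation is therefore at least $L\delta'^2/(Cn)$, and the number of evaluations is at most $Cn\Phi_0/(L\delta'^2)=\cO(n^2L\Phi_0/\eps^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The worst--case cost of RSSM grows with the dimension as $n^{5/2}$ on both smooth nonconvex and smooth convex functions. Under strong convexity or the PL condition, this factor is paid once, and the linear rate afterwards scales as $n^2$. Reflections even out the vertex values by themselves, and the exponent $5/2$ arises from shrinking too early. A second trial step prevents this and gives an $\cO(n^2/\eps^2)$ bound. We have not optimized the constants, and we have not shown that this last bound is sharp. It also remains open whether a similar analysis applies to methods that let the simplex change shape.

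\appendix
\section*{Appendix: Proof of the Error Bounds}

\subsection*{A.1. Geometry of a Regular Simplex}

We omit the iteration index. The vectors $\bv_i=\bx_i-\bc$ have norm $\delta$ and sum zero, and they satisfy
\begin{equation}\label{eq:geom}
\ip{\bv_i}{\bv_j}=-\frac{\delta^2}{n}\quad(i\ne j),\qquad \frac1{n+1}\sum_{i=1}^{n+1}\bv_i\bv_i^\top=\frac{\delta^2}{n}I .
\end{equation}
Every edge has squared length $\frac{2n+2}{n}\delta^2$. Let $\bp=\frac1n\sum_{i\le n}\bx_i$. The vector $\bx_{n+1}-\bp=\bp-\bx_r=\frac{n+1}{n}\bv_{n+1}$ is orthogonal to the facet spanned by $\bx_1,\dots,\bx_n$, and
\begin{equation}\label{eq:facet}
\|\bx_{n+1}-\bp\|=\frac{n+1}{n}\delta,\qquad \|\bx_i-\bp\|=\frac{\sqrt{n^2-1}}{n}\delta\quad(i\le n).
\end{equation}

\subsection*{A.2. Proof of Lemma~\ref{lem:error}}

We use the estimate $|f(\by)-f(\bx)-\ip{\nabla f(\bx)}{\by-\bx}|\le\frac L2\|\by-\bx\|^2$. In \eqref{eq:xi}--\eqref{eq:shrinkerr} the affine parts of the expansions cancel.

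For \eqref{eq:xi}, expand around $\bp$. By \eqref{eq:facet}, the remainders add up to at most
\[
L\Bigl(\frac{(n+1)^2}{n^2}+\frac{n^2-1}{n^2}\Bigr)\delta^2=\frac{2n+2}{n}\,\eta .
\]

For \eqref{eq:shrinkerr}, expand around $\gamma\bx_i+(1-\gamma)\bx_1$. The remainders add up to at most $\frac L2\gamma(1-\gamma)\|\bx_i-\bx_1\|^2$.

Expanding around $\bc$ gives $f(\bx_i)=f(\bc)+\ip{\bg}{\bv_i}+e_i$ with $|e_i|\le\eta/2$. Averaging proves \eqref{eq:centroid}. By \eqref{eq:geom}, the numbers $\ip{\bg}{\bv_i}$ have standard deviation $\delta\|\bg\|/\sqrt n$, and the numbers $e_i$ have standard deviation at most $\eta/2$. The standard deviation is a seminorm, so \eqref{eq:sigma} follows.

Finally, the deviations $z_i=f(\bx_i)-\bar f$ lie in $[-b,a]$ and sum to zero. Averaging $(a-z_i)(z_i+b)\ge0$ gives $\sigma^2\le ab$, and $b=\sum_{i\ge2}z_i\le na$. \qed

\end{document}
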